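# Associative-Commutative Unification Is Polynomial for a Fixed Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unification with associative-commutative (AC) functions is NP-complete, and it is $W[1]$-hard in the number $k$ of variables. This paper shows that it can be solved in $k^{O(k)}n^{2k+O(1)}$ time on inputs of size $n$. The terms may mix any number of free, commutative, AC, commutative monoid, Abelian group and exclusive-or operations, provided that no axiom links different operations. For fixed $k$, the solutions of any Boolean combination of such equations can also be counted in polynomial time, where solutions may use new constants. When terms are given as directed acyclic graphs, AC-unification is $W[P]$-complete. Finally, a dichotomy is proved for all nontrivial equational theories of commutative monoids with free symbols added: either unification is polynomial for every fixed $k$, or matching is NP-hard with one variable.

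## 1 Introduction

*Unification* asks whether two terms can be made equal by substituting terms for their variables. It is called *matching* when one of the terms has no variable. In theorem proving, rewriting and formula search, equality is often taken modulo associativity and commutativity (AC). For example, if $+$ is AC, then $g(x+a)$ and $g(y+b)$ are unified by $\{x/b+c,\ y/a+c\}$. The analysis of cryptographic protocols adds further laws, such as those of exclusive-or [23].

AC-matching and AC-unification are NP-complete, although both are polynomial if no variable is repeated [6,17]. Counting AC-matchers is #P-complete [11]. Further tractable cases are known for *elementary* matching, in which there is one AC symbol and all other symbols are constants [12]. Terms that mix several theories are handled by the combination method of Baader and Schulz [4], which has also been extended to disequations [3]. This method guesses a partition, a labeling and an ordering of the subterms, and so has exponentially many branches. Under standard assumptions, there is no general polynomial-time combination method [13,22].

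Large terms often have few variables. For this reason, Akutsu, Tamura and Takasu [2], and the journal version with Jansson [1], took the number $k$ of variables as a parameter. They proved that commutative unification is polynomial for every fixed $k$ and that AC-matching is $W[1]$-hard. This leaves open whether AC-unification is polynomial for fixed $k$, or is already NP-hard for some fixed $k$. To our knowledge, the question has not been settled since.

Their commutative algorithm maps each variable to a node of the input. This fails for AC, since $x+y=a_1+\cdots+a_m$ has $2^m-2$ solutions. The elementary case can be treated by integer programming in fixed dimension. With nested terms, however, the integer program depends on which subterms become equal, and that depends on the solution of the program.

In this paper we answer the question. We allow any number of free, commutative, AC, commutative monoid, Abelian group and exclusive-or operations, with no axiom linking different operations. For inputs of size $n$ we prove the following.

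(i) Unification can be solved in $k^{O(k)}n^{2k+O(1)}$ time (Theorem 2).

(ii) For fixed $k$, the number of solutions of a Boolean combination of equations can be computed in polynomial time. Solutions may use new constants, and the number may be infinite. In particular, disunification is polynomial for fixed $k$ (Theorem 3).

(iii) AC-unification is $W[P]$-complete for terms given as directed acyclic graphs (DAGs). Under the Exponential Time Hypothesis (ETH), the exponent in (i) cannot be reduced to $o(k)$, even for trees (Theorem 4).

(iv) Among the nontrivial equational theories of commutative monoids, with free symbols added, unification is polynomial for fixed $k$ for the theory of all commutative monoids and for the theories of Abelian groups of a given exponent. For every other such theory, matching with one variable is NP-hard (Theorem 5).

Symbols that are associative but not commutative are treated only for matching (Corollary 2).

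The main step is to show that all equalities that a substitution creates among the subterms follow from at most $k$ of them, by congruence and linear algebra. The proof uses a potential function modeled on the predimension in Hrushovski's fusion construction [14]. The same function controls the labels and the order needed by the Baader–Schulz method. The propagation of equalities is in the style of Nelson and Oppen [19], and counting the failures of a linear prediction rule is familiar from online learning [10].

## 2 Unification

Terms are built from variables, an infinite set of free constants, and two sorts of function symbols. A *rigid* symbol is a free symbol of positive arity or a commutative binary symbol. An *additive* symbol $+_i$ has one of the following kinds. Each kind has a set $S_i$ of coefficients, contained in a ring $K_i$.

| kind | axioms | $S_i$ | $K_i$ |
|---|---|---|---|
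| AC | associativity and commutativity | $\mathbb N$ | $\mathbb Q$ |
| ACU | AC and a unit $0_i$ | $\mathbb N$ | $\mathbb Q$ |
| AG | ACU and an inverse $-_i$ | $\mathbb Z$ | $\mathbb Q$ |
| AG$_q$, $q\ge2$ | ACU and $qx=0_i$ | $\mathbb Z_q$ | $\mathbb Z_q$ |

There are no other axioms. The kind AG$_2$ is exclusive-or. The moduli $q$ come from a fixed finite set. Let $\lambda$ be the largest number of prime factors of a modulus, counted with multiplicity, and let $\lambda=1$ if there is no modulus. Thus $\lambda=1$ for the theories in (i).

Let $F$ be the set of variable-free terms modulo the axioms. We use the usual normal forms, obtained by flattening sums and collecting equal summands. Every element of $F$ is exactly one of the following:

- a free constant;
- $f(e_1,\ldots,e_p)$ with $f$ rigid, where the arguments are unordered if $f$ is commutative;
- an *$i$-sum* for exactly one $i$.

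Here an *$i$-atom* is an element that is not an $i$-sum. An $i$-sum is a finite linear combination of $i$-atoms over $S_i$, other than a single atom with coefficient 1. The zero combination is excluded for the kind AC. The *components* of an element are its arguments, or the atoms that occur in it with nonzero coefficient if it is a sum. They have smaller height than the element.

Every $e\in F$ has a coefficient vector $\mathrm{vec}_i(e)$ indexed by the $i$-atoms, which is a unit vector if $e$ is an $i$-atom. The map $\mathrm{vec}_i$ turns $+_i$ into vector addition. It is a bijection from $F$ onto the finitely supported vectors over $S_i$, with the zero vector excluded for AC.

The input terms are given by a DAG $G$ of size $n$ (nodes plus edges). It has one node for each free constant that occurs and one for each of the $k$ variables. Trees are converted to this form by merging equal leaves. We fix an order of the nodes in which arguments precede their parents. An *$i$-node* is a node labeled $+_i$, $-_i$ or $0_i$, and $I$ is the set of indices $i$ for which $G$ has an $i$-node.

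An *assignment* $\theta$ maps the variables to $F$, and thereby gives a *value* to every node. Two terms are unifiable iff some assignment gives them the same value, because variables left in a unifier can be replaced by new constants.

For a submodule $R$ of $K_i^m$, let $\dim R$ be the composition length of $R$ divided by that of $K_i$. Over a field this is the usual dimension. In all cases $\dim K_i^m=m$, the rank-nullity formula holds, and a proper inclusion increases $\dim$ by at least $1/\lambda$.

We use the following known results.

- **(T1)** Linear systems over $\mathbb Q$, $\mathbb Z$ and $\mathbb Z_q$ can be solved in polynomial time. This includes finding generators of the homogeneous solutions (a basis over $\mathbb Z$) and counting the solutions over $\mathbb Z_q$ [16].
- **(T2)** Consider a rational system of linear equations and inequalities whose equations define a space of dimension at most $k$. An integer solution can be found, if one exists, in time $k^{O(k)}$ times a polynomial [15,18]. If $k$ is fixed and the polyhedron is bounded, its integer points can be counted in polynomial time [5]. In both cases one first uses (T1) to reduce to at most $k$ unknowns.
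- **(T3)** If a rational system of linear inequalities has an integer solution, it has one with polynomially many bits. The vertices of its polyhedron also have polynomially many bits [21].

## 3 Equalities among Subterms

The *kernel* of an assignment is the partition of the nodes into classes of equal value. In this section we show that there are few kernels.

Let $P$ be a partition of the nodes, and let $[u]$ denote the class of $u$. We also regard $[u]$ as a unit vector of $K_i^P$. We define three objects.

- $\kappa$ is the number of free-constant nodes.
- $T(P)$ is the set of distinct formal equations $[v]=f([u_1],\ldots,[u_p])$ given by the rigid nodes $v=f(u_1,\ldots,u_p)$. The arguments of a commutative symbol are unordered.
- $R_i(P)\subseteq K_i^P$ is generated by the vectors $[v]-d(v)$ for the $i$-nodes $v$. Here $d(v)$ is $[u]+[w]$, $-[u]$ or $0$ when $v$ is $u+_iw$, $-_iu$ or $0_i$, respectively.

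Our potential function is
$$\delta(P)=|P|-\kappa-|T(P)|-\sum_{i\in I}\dim R_i(P).$$
These definitions also apply to any initial segment of the node order.

Suppose that $P$ is the kernel of $\theta$. Let $\rho(a)$ be the value of the class $a$, so that $\rho$ is injective. Let $P_i$ be the set of classes whose values are $i$-sums. We have
$$\sum_{a\in P} r_a\,\mathrm{vec}_i(\rho(a))=0\qquad\text{for all } r\in R_i(P),\tag{1}$$
because this holds for the generators.

**Lemma 1.** *If $P$ is a kernel, then restriction to the coordinates in $P_i$ is injective on $R_i(P)$, and $\delta(P)\ge0$.*

*Proof.* If $r\in R_i(P)$ vanishes on $P_i$, then (1) is a linear relation among distinct $i$-atoms, so $r=0$. Hence $\dim R_i(P)\le|P_i|$.

By uniqueness of normal forms, a class containing a rigid node is the left side of exactly one equation of $T(P)$. The $\kappa$ classes of constants, these $|T(P)|$ classes, and the sets $P_i$ are pairwise disjoint. Therefore $|P|\ge\kappa+|T(P)|+\sum_i|P_i|$. ∎

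The following procedure builds a partition from a set $H$ of *hints*. A hint is a pair $(v,w)$ of nodes with $w$ earlier than $v$. In all procedures, ties are broken by a fixed numbering, and classes are numbered by their first nodes.

```
Procedure Kernel(H)
  P ← empty partition
  for all nodes v, in order, do
    (1) if v is rigid and an earlier node w has the same symbol
           and the same argument classes (unordered if commutative)
        then add v to [w]
    (2) else if v is an i-node and [w] − d(v) ∈ R_i(P) for an earlier w
        then add v to [w]
    (3) else if (v,w) ∈ H for some w then add v to [w]
    (4) else create the class {v}
  return P
```

It runs in polynomial time by (T1).

**Lemma 2.** *Every kernel $P$ equals $\mathit{Kernel}(H)$ for some $H$ with $|H|\le\lambda(k-\delta(P))$.*

*Proof.* Let $P$ be the kernel of $\theta$. We choose $H$ during the run, so that the current partition $P'$ is always the restriction of $P$ to the processed nodes. If line (1) or (2) applies, then $v$ and $w$ have the same value. For line (2) this follows from equation (1). If neither line applies but $v$ has the value of an earlier node $w$, we put $(v,w)$ into $H$. Otherwise line (4) is correct.

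Let $\Phi$ be the number of processed variables minus $\delta(P')$. It starts at $0$ and ends at $k-\delta(P)$.

Lines (1) and (2) change none of $|P'|$, $\kappa$, $T(P')$ and $R_i(P')$, so they preserve $\Phi$.

Line (4) increases $|P'|$ by one. It also increases by one exactly one of the following: the number of processed variables, $\kappa$, $|T(P')|$, or one $\dim R_i(P')$. In the last case, this is because the new generator has coefficient 1 at the new coordinate. So line (4) preserves $\Phi$ too.

Line (3) leaves $|P'|$ unchanged. If $v$ is a variable or a constant, $\Phi$ increases by one. If $v$ is rigid, its equation is new because line (1) failed, and $\Phi$ again increases by one. If $v$ is an $i$-node, then $R_i(P')$ grows strictly because line (2) failed, and $\Phi$ increases by at least $1/\lambda$. Hence $|H|/\lambda\le k-\delta(P)$. ∎

Lemmas 1 and 2 give:

**Theorem 1.** *There are at most $(\lambda k+1)n^{2\lambda k}$ kernels. Each of them is $\mathit{Kernel}(H)$ for a set $H$ of at most $\lambda k$ hints.*

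**Example 1.** Let $+$ be AC, and let
$$t_1=f(x+a,\ g((x+c)+a)),\qquad t_2=f(y+b,\ g((y+c)+b)).$$
Take $\theta=\{x/b+b,\ y/a+b\}$. One hint identifies $y+b$ with $x+a$. Line (2) then identifies the two arguments of $g$, and line (1) identifies the $g$-nodes and the roots. Here $|P|=11$, $\kappa=3$, $|T(P)|=2$ and $\dim R(P)=5$, so $\delta(P)=1$.

## 4 Associative-Commutative Unification

A partition returned by *Kernel* need not be realizable. To test it, we determine which classes are sums and in which order their values can be built, as in [4,20]. Lemma 2 spends $k-\delta(P)$ units of potential on the partition. We now show that the remaining $\delta(P)$ units pay for the labels and the order.

Let $P$ be the kernel of $\theta$. The *true label* of a class is

- *const* if it contains a free-constant node,
- *rigid* if it contains a rigid node,
- $i$ if it belongs to $P_i$, where $i\in I$,
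- *open* otherwise.

A class $b$ is a *part* of $a$ if $\rho(b)$ is a component of $\rho(a)$.

The next procedure takes any partition $P$ and a list $L$ of *seeds*. A seed is a class together with a label in $I\cup\{\textit{open}\}$.

```
Procedure Plan(P,L)
  D ← empty list
  while some class is not in D do
    (1) if some a ∉ D contains a free-constant node
        then label a by const
    (2) else if some a ∉ D contains a rigid node whose argument classes are in D
        then label a by rigid
    (3) else if there are a ∉ D, i and r ∈ R_i(P) with r_a = 1
             and with support contained in D ∪ {a}
        then label a by i
    (4) else take a and its label from the next seed of L
             (abort if there is none or if a ∈ D)
    append a to D
  return P, the labels and the order D
```

We call the output a *plan*. The *canonical plan* of $\theta$ is obtained from its kernel as follows. Call a class *ready* if all its parts are in $D$. At line (4), take the first ready class outside $D$, with its true label. Such a class exists, because a class outside $D$ whose value has minimum height is ready. Its true label is neither *const* nor *rigid*, because lines (1) and (2) failed.

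**Lemma 3.** *In the canonical plan, every class has its true label and comes after its parts. At most $\lambda\delta(P)$ seeds are used.*

*Proof.* We maintain that $D$ contains the parts of its members. Consequently, if an atom $\rho(a')$ occurs in $\mathrm{vec}_i(\rho(b))$ for some $b\in D$, then $a'\in D$. This implies:

$(*)$ If $a\notin D$, and $r\in R_i(P)$ has support in $D\cup\{a\}$ and $r_a\ne0$, then $a\in P_i$.

Indeed, if $\rho(a)$ were an $i$-atom, its coordinate in equation (1) would read $r_a=0$.

By $(*)$, line (3) gives the true label. In that line we also have
$$\mathrm{vec}_i(\rho(a))=-\sum_{b\in D}r_b\,\mathrm{vec}_i(\rho(b)),$$
so all parts of $a$ are in $D$. For the other three lines, both properties are immediate.

It remains to count the seeds. When $a$ is about to be appended, let $J_i$ be the ideal of all $r_a$ such that $r\in R_i(P)$ has support in $D\cup\{a\}$. Appending $a$ increases the dimension of $\{r\in R_i(P):\operatorname{supp}r\subseteq D\}$ by $\dim J_i$. Give $a$ the charge $\sum_i\dim J_i$, plus one if its label is *const* or *rigid*. The total charge is
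$$\kappa+|T(P)|+\sum_i\dim R_i(P)=|P|-\delta(P).$$

By $(*)$, $J_i=0$ unless $a\in P_i$. So every class placed by lines (1)–(3) has charge exactly 1. For a seed, no $J_i$ contains 1, because line (3) failed. Its charge is therefore at most $1-1/\lambda$. The bound follows. ∎

Thus every canonical plan has the form $\mathit{Plan}(\mathit{Kernel}(H),L)$ with $|H|+|L|\le\lambda k$.

In an arbitrary plan, let $P_i$ denote the set of classes labeled $i$. A class in $P_i$ is a *source* if its first node is not an $i$-node. A plan is *well-formed* if it has the following properties, which can be checked in polynomial time.

- **(W1)** A class is labeled *const* iff it contains a free-constant node, and then it contains only one. A class is labeled *rigid* iff it contains a rigid node. Each rigid class is the left side of exactly one equation of $T(P)$ and comes after its argument classes. Different rigid classes have different right sides.
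- **(W2)** For each $i$, the restriction of $R_i(P)$ to the coordinates in $P_i$ has dimension at least $|P_i|-k$.
- **(W3)** For each $i$ of kind AC, the set $P_i$ has at most $k$ sources.

**Lemma 4.** *Canonical plans are well-formed.*

*Proof.* Property (W1) follows from Lemma 3 and uniqueness of normal forms.

Let $N_i$ be the number of classes whose first node is an $i$-node. The generators given by these first nodes form a triangular system with unit diagonal. Together with Lemma 1, this gives $N_i\le\dim R_i(P)\le|P_i|$.

At most $k+\kappa+|T(P)|$ classes begin with a variable, a constant or a rigid node. Hence
$$\kappa+|T(P)|+\sum_i|P_i|\ \le\ |P|\ \le\ k+\kappa+|T(P)|+\sum_iN_i .$$
It follows that $|P_i|-N_i\le k$ for each $i$. With Lemma 1, this proves (W2). For the kind AC, the value of an $i$-node is always an $i$-sum. So there are exactly $|P_i|-N_i$ sources, which proves (W3). ∎

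Let $\Pi$ be the set of distinct well-formed plans obtained with $|H|+|L|\le\lambda k$. It contains every canonical plan, and
$$|\Pi|\le(\lambda k+1)^2(n+1)^{2\lambda k}.$$

Next we associate a linear system with a plan in $\Pi$ and a finite set $Z$ of new constants. For each $i\in I$, the unknown is a matrix $X_i$ over $S_i$. Its rows are indexed by $P_i$ and its columns by $(P\setminus P_i)\cup Z$. We write $X_i[a]$ for row $a$. For $a\in P\setminus P_i$, we let $X_i[a]$ denote the unit row vector of column $a$. The conditions are:

- **(L1)** $\sum_{a\in P}r_aX_i[a]=0$ for every generator $r$ of $R_i(P)$.
- **(L2)** $X_i[a,b]=0$ whenever the class $b$ comes after $a\in P_i$ in the plan.
- **(L3)** If $i$ has kind AC, no row of $X_i$ is zero.

Different indices $i$ have no unknown in common. Conditions (L1) and (L2) constrain each column separately. For a column $y$ indexed by $Z$, (L1) gives the *homogeneous equations* $\sum_{a\in P_i}r_ay_a=0$.

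**Lemma 5.** *(a) Every solution $X=(X_i)_{i\in I}$ yields an assignment $\theta_X$ under which nodes in the same class have the same value.*

*(b) The system of a canonical plan has a solution with $|Z|=1$.*

*Proof.* (a) Put $\rho(z)=z$ for $z\in Z$, and define $\rho$ on the classes in the order of the plan.

- A *const* class gets its constant.
- Each *open* class gets its own new constant outside $Z$.
- A *rigid* class gets the value prescribed by its equation in $T(P)$.
- A class $a\in P_i$ gets the element with
$$\mathrm{vec}_i(\rho(a))=\sum_bX_i[a,b]\,\mathrm{vec}_i(\rho(b)).\tag{2}$$

This is well defined by (W1), (L2) and (L3). Equation (2) holds trivially for $a\notin P_i$ as well. Therefore (L1) implies equation (1). Let $\theta_X(x)=\rho([x])$. By induction along the node order, every node $v$ has the value $\rho([v])$. The induction uses (W1) for constants and rigid nodes, and equation (1) for $i$-nodes.

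(b) Let $\rho$ come from the given assignment. Let $X_i[a,b]$ be the coefficient of $\rho(b)$ in $\mathrm{vec}_i(\rho(a))$. Add one column for each *outside atom*, that is, each atom that occurs in these vectors and is not the value of a class. Condition (L1) follows from equation (1), (L2) follows from Lemma 3, and (L3) is clear. Replacing the outside columns of each $X_i$ by their sum preserves all three conditions. ∎

**Lemma 6.** *For $|Z|=1$, the system can be solved in $k^{O(k)}n^{O(1)}$ time.*

*Proof.* For the kinds AG and AG$_q$, use (T1). For ACU, each column is an integer program. Its equations define a space of dimension at most $k$ by (W2), so (T2) applies.

For AC we must also enforce (L3). It is enough to do so for the sources. Indeed, any other class $a\in P_i$ has a first node $u+_iw$, and (L1) gives $X_i[a]=X_i[[u]]+X_i[[w]]$. The classes $[u]$ and $[w]$ have earlier first nodes, so $X_i[a]\ne0$ by induction and nonnegativity.

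For each column and each set $U$ of sources, use (T2) to decide whether the column has a solution that is positive on $U$. There are at most $2^k$ sets $U$ by (W3). It remains to choose a feasible set for each column so that all sources are covered. Dynamic programming over the columns does this in $4^kn^{O(1)}$ time, with the set of covered sources as its state. ∎

The complete algorithm is as follows, where $t_1$ and $t_2$ are nodes of $G$.

```
Procedure Unify(t1,t2)
  for all plans in Π with [t1] = [t2] do
    if (L1)–(L3) have a solution X with |Z| = 1 then return θ_X
  return "not unifiable"
```

**Theorem 2.** *Unification of terms with rigid and additive symbols, given as a DAG, can be solved in $k^{O(k)}n^{2\lambda k+O(1)}$ time and belongs to $W[P]$. In particular, AC-unification with free and commutative symbols can be solved in $k^{O(k)}n^{2k+O(1)}$ time.*

*Proof.* A returned assignment is a unifier by Lemma 5(a). It can be written as a DAG by using repeated doubling for the coefficients. Conversely, the canonical plan of a unifier lies in $\Pi$ and satisfies $[t_1]=[t_2]$. It passes the test by Lemma 5(b). The time bound follows from Lemma 6 and the number of pairs $(H,L)$.

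A nondeterministic algorithm can guess $H$ and $L$ with $O(k\log n)$ bits and then finish in fixed-parameter time. This is the definition of membership in $W[P]$ [8]. ∎

For Abelian groups with free symbols, computing the size of a minimal complete set of unifiers is #P-hard [13]. With few variables, a small complete set can be listed.

**Corollary 1.** *Suppose that every additive symbol has kind AG or AG$_q$. Then any two terms have a complete set of at most $|\Pi|$ unifiers. For fixed $k$, such a set can be computed in polynomial time, in DAG form.*

*Proof.* Take a plan accepted by *Unify* and a solution $X^0$ with $Z=\emptyset$. For each $i$, compute generators $y_{i,1},y_{i,2},\ldots$ of the homogeneous solutions over $S_i$. Append them to $X^0_i$ as columns for distinct new constants $z_{i,j}$, which get zero columns in the other matrices. Apply Lemma 5(a), and turn all new constants into variables. The result is a unifier $\sigma$.

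Let $\theta$ be any unifier, with its remaining variables regarded as new constants, and suppose that this plan is its canonical plan. Each of its columns in the proof of Lemma 5(b) differs from the corresponding column of $X^0_i$ by a homogeneous solution. Its outside columns are themselves homogeneous solutions. Hence there are $w_{i,j}\in F$ such that, for all $a\in P_i$,
$$\mathrm{vec}_i(\rho(a))=\sum_bX_i^0[a,b]\,\mathrm{vec}_i(\rho(b))+\sum_j(y_{i,j})_a\,\mathrm{vec}_i(w_{i,j}).$$
Substitute $w_{i,j}$ for $z_{i,j}$, and $\rho(a)$ for the variable of each open class $a$. By induction along the plan, this turns $\sigma$ into $\theta$. ∎

**Corollary 2.** *Matching of terms given as trees, with any mixture of free, associative, commutative and AC symbols, is polynomial for fixed $k$.*

*Proof.* Flatten the variable-free term $t_2$. Suppose that a matcher gives a variable a value whose root is an associative, non-commutative symbol $f$. This value consists of consecutive arguments of an $f$-node of $t_2$, so there are $O(n^2)$ candidates for it.

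Try all choices of such variables and their values. Substitute them, flatten, regard each associative $f$ with $p$ arguments as a free symbol $f_p$, and apply Theorem 2. Any matcher found gives a matcher of the original terms when $f_p$ is read as a product. Conversely, for the correct choice the remaining variables cause no further flattening of associative symbols in the pattern. Their flattened values therefore solve the new problem. ∎

## 5 Disunification and Counting

Lemma 5(a) allows different classes to receive the same value. This is harmless for equations, but not for disequations or for counting.

Let $\varphi$ be a Boolean circuit whose inputs are equations between nodes of $G$. A *solution* is an assignment into $F$ that makes $\varphi$ true. Thus solutions are counted modulo the axioms and may contain constants that do not occur in $G$.

The truth of $\varphi$ depends only on the kernel. To realize the partition of a plan exactly, the matrices $X_i$ must avoid polynomially many affine subspaces. The matrices have unboundedly many columns, but each column has at most $k$ degrees of freedom. This bounds the depth of an inclusion-exclusion recursion and gives the following result. Its proof is in Appendix A1.

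**Theorem 3.** *For fixed $k$ and terms with rigid and additive symbols, the number of solutions of $\varphi$, an element of $\mathbb N\cup\{\infty\}$, can be computed in polynomial time. In particular, disunification and counting AC-matchers are polynomial for fixed $k$.*

## 6 Hardness Results

We first show that the exponent in Theorem 2 has the right order of growth. SETH denotes the Strong Exponential Time Hypothesis.

**Theorem 4.** *Consider unification with free constants, one free binary symbol and one additive symbol of any fixed kind.*

*(a) For DAG inputs it is $W[P]$-complete.*

*(b) For tree inputs it has no $f(k)n^{o(k)}$-time algorithm with $f$ computable, unless ETH fails.*

*(c) For DAG inputs, fixed $k\ge2$ and $\varepsilon>0$, it has no $O(n^{k-\varepsilon})$-time algorithm, unless SETH fails.*

*Proof.* The conjunction of $s=t$ and $s'=t'$ is equivalent to $g(s,s')=g(t,t')$. Their disjunction is equivalent to
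$$g(s,s')+g(t,t')=g(s,t')+g(t,s').$$
Indeed, this equation holds if $s=t$ or $s'=t'$, and otherwise its summands are four distinct atoms. So a monotone circuit over equations can be turned into a single equation, of linear DAG size and with no new variable.

(a) Membership is part of Theorem 2. It is $W[P]$-complete to decide whether a monotone circuit with inputs $1,\ldots,N$ has a satisfying assignment of weight at most $k$ [8]. Replace input $j$ by $\bigvee_{l=1}^k(x_l=a_j)$, where $a_1,\ldots,a_N$ are distinct constants. The sets of inputs that an assignment can make true are exactly those of size at most $k$.

(b) Apply the same construction to the formula stating that every closed neighborhood of an $N$-vertex graph contains a chosen vertex. As a tree, a disjunction has twice the total size of its two equations, plus a constant. A balanced disjunction of at most $kN$ equations $x_l=a_j$ therefore has size $O(k^2N^2)$. The whole equation has polynomial size. Under ETH, Dominating Set has no $f(k)N^{o(k)}$-time algorithm [7].

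(c) Split the $m$ variables of a CNF formula into $k$ blocks of size at most $\lceil m/k\rceil$. Introduce a constant $a_\sigma$ for every truth assignment $\sigma$ to a block. Replace a literal of block $l$ by the disjunction of the equations $x_l=a_\sigma$ over the $\sigma$ that satisfy it. The resulting equation is solvable iff the formula is satisfiable. Its DAG has size $2^{m/k}$ times a polynomial in the formula size. The assumed algorithm would thus solve CNF satisfiability in time $2^{(1-\varepsilon')m}$ times a polynomial, for some $\varepsilon'>0$. ∎

Next we show that no other theory of commutative monoids can be added to the table in Section 2, unless P = NP. A theory is *nontrivial* if it does not imply $x=y$.

**Theorem 5.** *Let $E$ be a nontrivial equational theory in the symbols $+,0$ that contains ACU, and allow free symbols in the input. If $E$ is ACU or AG$_q$ for some $q$, then unification modulo $E$ is polynomial for every fixed $k$. Otherwise, matching modulo $E$ is NP-hard with one variable, even for trees.*

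*Proof.* The first statement follows from Theorem 2.

For the second, we recall the classification of these theories [9]. Write $c\equiv d$ if $E$ implies $cx=dx$. An identity $\sum_jc_jx_j=\sum_jd_jx_j$ follows from $E$ iff $c_j\equiv d_j$ for every $j$, as is seen by setting all variables but one to $0$. So $E$ is determined by the congruence $\equiv$ on $(\mathbb N,+)$, and normal forms have coefficients in $\mathbb N/{\equiv}$.

If $\equiv$ is equality, then $E$ is ACU. Otherwise there are $m\ge0$ and $p\ge1$ such that distinct $c,d$ are congruent iff $c,d\ge m$ and $p$ divides $c-d$. If $m=0$, then $p\ge2$ and $E$ is AG$_p$. So let $m\ge1$ and put $\omega=mp$. Then $\omega\not\equiv0$, and $c\omega\equiv\omega$ for every $c\ge1$.

We reduce from 3SAT, regarding the set $V$ of propositional variables as free constants. For a clause $C$, let $V_C$ be its set of variables. Let $\sigma$ range over its satisfying assignments, viewed as subsets of $V_C$. Put
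$$u_C=\omega x+\sum_{a\in V\setminus V_C}\omega a,\qquad w_{C,\sigma}=\sum_{a\in\sigma\cup(V\setminus V_C)}\omega a .$$
With a free unary symbol $h$, the equation
$$\omega h(u_C)+\sum_\sigma\omega h(w_{C,\sigma})=\sum_\sigma\omega h(w_{C,\sigma})$$
holds iff $u_C=w_{C,\sigma}$ for some $\sigma$. In that case, $\sigma$ is the set of constants of $V_C$ with nonzero coefficient in $x$. So a common solution of these equations gives a satisfying assignment. Conversely, the sum of the true variables of a satisfying assignment is a common solution. The right sides are variable-free, and a free binary symbol combines the equations into one matching problem. ∎

Finally, associative matching remains polynomial if a bounded number of repeated variables is accompanied by any number of variables that occur once [2, Corollary 1]. The corresponding extension of Theorem 2 fails unless P = NP.

**Proposition 1.** *AC-matching with free symbols is NP-hard even if one variable occurs three times and every other variable occurs once.*

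*Proof.* Take an instance $M\subseteq U_1\times U_2\times U_3$ of three-dimensional matching, with $|U_j|=N<|M|$. Let $s=\sum_{(a,b,c)\in M}h(a,b,c)$, where $h$ is free. For $a\in U_j$, let $p_{j,a}$ be an $h$-term with $a$ in position $j$ and new variables in the other two positions. Combine the three equations
$$x+\sum_{a\in U_j}p_{j,a}=s\qquad(j=1,2,3)$$
by a free symbol. They are solvable for a given value of $x$ iff that value is obtained by deleting from $s$ a set of triples covering every element exactly once. ∎

## Appendix

### A1. Proof of Theorem 3

Throughout, $k$ is fixed. Call a solution $X$ of (L1)–(L3) *proper* if, for each $i$, the rows $X_i[a]$ with $a\in P_i$ are pairwise distinct and none is a unit vector.

**Lemma 7.** *If $X$ is proper, then $P$ is the kernel of $\theta_X$ and the labels of the plan are its true labels. Moreover, $X_i[a,b]$ is the coefficient of $\rho(b)$ in $\mathrm{vec}_i(\rho(a))$.*

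*Proof.* Follow the construction in Lemma 5(a), beginning with $Z$. We show by induction that $\rho$ is injective and that the classes labeled $i$ receive $i$-sums.

The constants used are distinct. Two rigid classes receive different values by (W1) and injectivity on their arguments.

Let $a\in P_i$. By induction, the columns in $Z$ and the columns preceding $a$ have distinct $i$-atoms as values. So by (2), row $a$ is exactly the coefficient vector of $\rho(a)$. Since it is not a unit vector, $\rho(a)$ is an $i$-sum. It differs from the earlier $i$-sums because the rows differ. Elements of different sorts are always different, which completes the induction. ∎

Fix a plan in $\Pi$, an index $i$ and a set $Z$. A *test* is a triple $(\ell,Q,\beta)$, where $\ell\in\{-1,0,1\}^{P_i}$, $Q$ is a set of columns, and $\beta\in\{0,1\}^Q$. The matrix $X_i$ *meets* the test if
$$\sum_{a\in P_i}\ell_aX_i[a,b]=\beta_b\qquad\text{for all }b\in Q.$$
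Properness and (L3) say that $X_i$ meets none of polynomially many tests. In all of these, $Q$ is the set of all columns.

**Lemma 8.** *Let $h$ be fixed. Suppose we are given a list of tests that uses at most $h$ different sets $Q$, and an integer $W$ in binary. We can count in polynomial time the matrices $X_i$ that satisfy (L1) and (L2), meet no test, and have entries of absolute value at most $W$. The last condition is omitted over $\mathbb Z_q$.*

*Proof.* Number the tests $1,\ldots,m$. For a set $J$ of tests, let $Y_J$ be the set of matrices that satisfy (L1), (L2) and the bound, and meet every test in $J$. This set is a Cartesian product over the columns. Each factor can be counted by (T1), or by (W2) and (T2). So $|Y_J|$ can be computed in polynomial time.

Let $N(J,j)$ count the matrices in $Y_J$ that meet none of the tests $1,\ldots,j$. We want $N(\emptyset,m)$. Classifying the other matrices by the first test they meet gives
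$$N(J,j)=|Y_J|-\sum_{t=1}^jN(J\cup\{t\},\,t-1).$$
We evaluate this recursively. We return 0 at once if $Y_J$ is empty, or if $|Y_{J\cup\{t\}}|=|Y_J|$ for some $t\le j$.

Suppose that a call for $J\cup\{t\}$ is made and does not return at once. Then $\emptyset\ne Y_{J\cup\{t\}}\ne Y_J$. Let $M\subseteq K_i^{P_i}$ be generated by the restriction of $R_i(P)$ and by the vectors $\ell_s$ with $s\in J$ and $Q_s=Q_t$. For $\ell\in M$ and $b\in Q_t$, the value of $\sum_a\ell_aX_i[a,b]$ is constant on $Y_J$. Some matrices of $Y_J$ meet test $t$ and some do not, so $\ell_t\notin M$.

By (W2), for each column set this module can grow strictly at most $\lambda k$ times along a branch. The recursion therefore has depth at most $\lambda kh+1$, and it makes polynomially many calls. ∎

**Satisfiability.** Call a plan in $\Pi$ *good* if

- $\varphi$ is true when each input $u=v$ is read as $[u]=[v]$, and
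- its system has a proper solution with $|Z|=2n^2$.

By Lemma 7, a good plan yields a solution of $\varphi$.

Conversely, the canonical plan of a solution is good. To see this, take the matrices in the proof of Lemma 5(b) before the outside columns are summed. They are proper. For each pair of rows, keep one outside column that distinguishes them, if there is one. For each row, keep two outside columns in which it is nonzero, or all of them if there are fewer. Delete the other outside columns. This preserves (L1)–(L3) and properness, and it leaves at most $\binom n2+2n\le2n^2$ outside columns in each matrix. Index them by elements of $Z$, and pad with zero columns.

Goodness can be decided in polynomial time. Over $\mathbb Z_q$, Lemma 8 applies directly. Over $\mathbb N$ or $\mathbb Z$, a matrix fails to meet a test iff, for some $b\in Q$, the sum in the test is at least $\beta_b+1$ or at most $\beta_b-1$. Choosing one such inequality for each test gives an integer program of polynomial size. By (T3), if a proper solution exists, then there is one with entries bounded by $W=2^{n^{O(1)}}$. So Lemma 8 applies with $h=1$. We take $W$ large enough to bound also the vertices of the column polyhedra, which are defined by (L1), (L2) and, over $\mathbb N$, nonnegativity.

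**The infinite case.** Suppose that some good plan has an open class, or that for some $i$ its homogeneous equations have a nonzero solution $y\in S_i^{P_i}$. The second condition can be checked by (T1) or by linear programming.

Take a proper solution $X$ for this plan. In the second case, append two copies of $y$ to $X_i$ as columns for further new constants, with zero columns in the other matrices. Distinct rows remain distinct and no row becomes a unit vector, so the solution remains proper.

In both cases, the value of some node under $\theta_X$ contains a constant that does not occur in $G$. Hence so does the value of some variable. Renaming this constant preserves the kernel, and so $\varphi$ has infinitely many solutions.

**The finite case.** Suppose that no good plan has either property. Let $\theta$ be a solution. Its canonical plan is good, so it has no open class. There is no outside atom either, since its column would be a nonzero homogeneous solution. Thus $\theta=\theta_X$ for a proper solution $X$ of the canonical plan with $Z=\emptyset$. This $X$ is unique by Lemma 7.

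Over $\mathbb N$ and $\mathbb Z$, the column polyhedra of a good plan are bounded, because a rational recession direction would give a nonzero homogeneous solution. So the entries of $X$ are bounded by $W$.

It remains to count, for each good plan $\pi$, the proper $X$ with $Z=\emptyset$ such that the canonical plan of $\theta_X$ is $\pi$. By Lemma 7, the kernel and the true labels of $\theta_X$ are those of $\pi$. Lines (1)–(3) of *Plan* depend only on $P$ and $D$, so only the seed steps need to be compared.

Consider a seed $a$ of $\pi$, and let $D$ be the set of classes preceding it. The seed is ready by (L2). It is the canonical choice iff no class $a'\notin D$ with a smaller number is ready. Such a class is not labeled *const*, because line (1) failed. If it is labeled *rigid*, it is not ready, because line (2) failed. If it is labeled $i$, it is not ready iff its row has a nonzero entry in the columns
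$$Q=P\setminus(P_i\cup D).$$
This says that $X_i$ does not meet the test given by the unit vector of $a'$, the set $Q$ and $\beta=0$.

There are at most $\lambda k$ seeds. For each $i$, these tests, together with those for properness and (L3), therefore use at most $\lambda k+1$ column sets. Lemma 8 counts the admissible matrices $X_i$. Multiplying over $i\in I$ and summing over the good plans counts every solution of $\varphi$ exactly once. ∎
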